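# Random-walk domination from few sources: optimal sampling and small coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu, Huang and Cheng introduced two random-walk domination problems, in which $k$ target nodes are judged by the $L$-length random walks that start from all $n$ nodes of a graph. Problem (1) measures truncated hitting time, and Problem (2) measures hitting probability. We ask how many starting nodes, or *sources*, are needed to evaluate every set of $k$ targets within additive error $\epsilon$. Here the objectives are normalized to $[0,1]$, and the contribution of each source is computed exactly.

For classical domination the answer grows with $\log n$. We prove that for random-walk domination it depends on neither $n$ nor $L$, in every finite time-homogeneous Markov chain. With constant probability, $O(k/\epsilon^2)$ random sources serve both problems and all lengths at once. For Problem (1) at a given length, $O(k/\epsilon)$ chosen and weighted sources suffice. Both bounds are optimal. For Problem (2), $O(k\epsilon^{-1}\log^2(1/\epsilon))$ weighted sources suffice for all lengths at once, and $\Omega(k\epsilon^{-1}\log(1/\epsilon))$ are necessary on some directed graphs when $k\ge2$. The proofs treat walks as voters and use a theorem on stable committees.

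## 1. Introduction

Given a graph with $n$ nodes, must we consult every node to learn how well $k$ targets dominate the graph by random walks? If a few nodes can speak for all the others, how few can they be, and does it help to choose them carefully?

The objectives of Li, Yu, Huang and Cheng [10] contain one term for each starting node, and their algorithms compute or simulate every term. A smaller set of sources has to be accurate for all $\binom nk$ placements together, since an optimizer will exploit any placement that is overrated. A union bound gives $O(k\log n/\epsilon^2)$ random sources, and for general coverage problems the logarithm is unavoidable. We show that the Markov property removes it.

### 1.1 Motivation

**Item placement under unknown demand.** A social network may know its links but not where browsing sessions begin. It must then place items using a sample of observed sessions. Our results bound the size of this sample independently of the size of the network.

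**Test panels in P2P networks.** An operator who compares resource placements may want a fixed panel of peers whose search success predicts that of the whole network. The panel should stay valid when the placement or the hop limit changes.

### 1.2 Our main contributions

All errors below are additive and refer to the normalized objectives. The upper bounds hold for every finite time-homogeneous Markov chain and every starting distribution.

| Sources | Objective | Sufficient | Necessary in the worst case |
|---|---|---|---|
| Random | Both problems, all lengths | $O(k/\epsilon^2)$ | $\Omega(k/\epsilon^2)$ |
| Chosen, weighted | Problem (1), given length | $O(k/\epsilon)$ | $\Omega(k/\epsilon)$ |
| Chosen, weighted | Problem (2), one or all lengths | $O(k\epsilon^{-1}\log^2\frac1\epsilon)$ | $\Omega(k\epsilon^{-1}\log\frac1\epsilon)$ |

The first two lower bounds hold on simple undirected graphs with uniform start, which is the setting of [10]. The last uses directed graphs and $k\ge2$. On such graphs it separates the two problems.

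All three upper bounds come from one decomposition. We build levels of hub nodes, independently of the targets, and express every hitting probability through the arrival times at the hubs. The coefficients at each level have total absolute value $O(k)$, however many hubs the level contains.

Section 2 states the problems, Section 3 gives the constructions, and Section 4 gives the lower bounds. Section 5 concludes. Two proofs appear in the Appendix.

### 1.3 Related work

Sarkar, Moore and Prakash [15] estimate truncated hitting times by simulation, and [10] extends their estimator to target sets. Related placement objectives are studied in [1, 12]. Fornace and Lindsey [6] compress reversible chains onto selected states, with guarantees in matrix norms.

The closest sampling bounds come from centrality estimation. Riondato and Kornaropoulos [14] bound the VC dimension of single nodes, viewed as sets of paths, by the logarithm of the path length. Pellegrina [13] treats sets of $k$ nodes. Applied to walks and combined with the union bound, this argument gives
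$$O\big(k\epsilon^{-2}\min\{\log n,\ \log(2k)\log(2L)\}\big)$$
sources for one length $L$. We know of no better earlier bound. For $k$-median in general finite metrics, a factor $\log n$ in the coreset size is known to be necessary [5].

We use several existing ideas. Lemma 3.1 is, up to its constant, the stable committee theorem for rankings of Jiang, Munagala and Wang [9]. That theorem builds on the stable lotteries of [4], and its constant was improved in [3]. Hierarchies of hubs are familiar from distance oracles [17], and repeated halving is standard in discrepancy theory [11]. Our logarithmic lower bound uses Halász's proof [8] of Schmidt's discrepancy theorem [16]. The new steps are the decomposition of hitting probabilities through committees and the bounds derived from it.

## 2. Problem statement

Let $X_0,X_1,\dots$ be a time-homogeneous Markov chain on a set $V$ of $n$ nodes. Write $\Pr_u$ or $\Pr_\mu$ when it starts from a node $u$ or a distribution $\mu$. For a function $\phi$ on $V$, put $\mu(\phi)=\sum_u\mu(u)\phi(u)$.

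Let $T_S=\min\{t\ge0:X_t\in S\}$, with $\min\emptyset=\infty$, and write $T_v$ for $T_{\{v\}}$. As in [10], let $p^L_{uS}=\Pr_u[T_S\le L]$ and $h^L_{uS}=\mathbb E_u\min(T_S,L)$. For $L\ge1$ define
$$q^L_{uS}=1-\frac{h^L_{uS}}L=\frac1L\sum_{t=0}^{L-1}p^t_{uS}.\tag{1}$$
Let $p^L_{\mu S}$ and $q^L_{\mu S}$ be the averages over $u\sim\mu$. For uniform $\mu$, the objectives of Problems (1) and (2) in [10] are $F_1(S)=nL\,q^L_{\mu S}$ and $F_2(S)=n\,p^L_{\mu S}$.

### 2.1 The source-selection problems

**Definition 2.1.** A distribution $\nu$ is a *$(k,\epsilon)$-coreset* of $\mu$ for Problem (1) at length $L$ if $|q^L_{\nu S}-q^L_{\mu S}|\le\epsilon$ whenever $|S|\le k$. For Problem (2), replace $q$ by $p$. The *size* of $\nu$ is the size of its support. The coreset is *universal* if
$$d_k(\mu,\nu):=\sup_{|S|\le k,\ L\ge0}\big|p^L_{\nu S}-p^L_{\mu S}\big|\le\epsilon .$$

By Eq. (1), a universal coreset serves both problems at every length. A $c$-approximate placement for a coreset has normalized value at least $c\cdot\mathrm{OPT}-2\epsilon$ for $\mu$. This applies, for example, to the greedy algorithm with $c=1-1/e$.

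**Comparison with classical domination.** Take $k$ components, each with $d$ users and with one further node for every subset of those users, adjacent to exactly that subset. Let $\mu$ be uniform on the users. Given any $kd/2$ users, some $k$ nodes dominate all the other users and none of the given ones. So $\Omega(k\log(n/k))$ users are needed even for constant error.

**Sources and simulated walks.** Our bounds concern the exact quantities $p^L_{uS}$, which dynamic programming provides [10]. They would fail if each source contributed one simulated walk. On the complete graph with $L=n$, every node is hit with probability at least $1-1/e$. Yet $\frac12\ln n$ walks leave some node unvisited with high probability, as in the coupon collector problem.

## 3. The algorithms

We fix an integer $\Lambda\ge1$ and first consider only lengths $L\le\Lambda$. Let $d_k^\Lambda$ be the corresponding restriction of $d_k$. No size or error bound will depend on $\Lambda$. We have not optimized the constants.

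### 3.1 Hubs and the decomposition

Regard a walk as a voter who ranks nodes by the time of first visit. The following lemma gives a small committee such that, for each node, few voters prefer that node to the whole committee.

**Lemma 3.1** (after [9]). *For every distribution $\lambda$ on $V$ and integer $K\ge1$, there is a set $H$ with $|H|\le K$ such that*
$$\Pr\nolimits_\lambda[T_v\le\Lambda,\ T_v<T_H]\le 96/K\qquad\text{for all }v\in V .$$
*It can be found with an expected $\mathrm{poly}(n,K,\Lambda)$ arithmetic operations.*

*Proof.* See the Appendix. ∎

Call this set $\mathrm{Hubs}(\lambda,K)$, and put $K_j=2^jk$. Algorithm 1 relays the walk through smaller and smaller committees. Each committee is elected by walks that start from the previous one.

> **Algorithm 1: Hub hierarchy.** Input: $\mu$, $k$, and an integer $J\ge0$.
>
> Set $\lambda=\mu$ and $\tau_{J+1}=0$. For $j=J,J-1,\dots,0$:
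>
> 1. Let $H_j=\mathrm{Hubs}(\lambda,K_j)$.
> 2. Let $\tau_j$ be the first time in $[\tau_{j+1},\Lambda]$ at which the walk is in $H_j$, or $\infty$ if there is none.
> 3. For $z\in H_j$, let $E_{j,z}=\{\tau_j<\infty,\ X_{\tau_j}=z\}$ and $w_{j,z}=\lceil K_j\Pr_\mu[E_{j,z}]\rceil$.
> 4. Unless all $w_{j,z}$ vanish, let $\lambda$ be the distribution on $H_j$ proportional to them.

From now on, sums over $z$ at level $j$ range over the hubs with $w_{j,z}\ge1$. The other events $E_{j,z}$ have probability zero from every node in the support of $\mu$. Since the events at one level are disjoint,
$$\sum_z w_{j,z}\le 2K_j.\tag{2}$$

**Theorem 3.1.** *For every $S$ with $|S|\le k$, there are coefficients $\alpha_{j,z,d}$ such that, for all $L\le\Lambda$ and all $u$ in the support of $\mu$,*
$$p^L_{uS}=\rho_{S,L}(u)+\sum_{j=0}^J\sum_z\sum_{d=0}^{\Lambda}\alpha_{j,z,d}\,\Pr\nolimits_u[E_{j,z},\ \tau_j\le L-d].\tag{3}$$
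*The remainder satisfies $\rho_{S,L}\ge0$ and $\mu(\rho_{S,L})\le96\cdot2^{-J}$. The sums $\alpha_{j,z}=\sum_d|\alpha_{j,z,d}|$ satisfy*
$$\alpha_{j,z}\le2,\qquad \sum_z w_{j,z}\,\alpha_{j,z}\le768k\quad\text{for each }j.\tag{4}$$

*Proof.* Put $H_{-1}=\emptyset$ and $\tau_{-1}=\infty$. Let $I_j$ indicate that the walk visits $S$ during $[\tau_j,L]$. Then $I_{J+1}=\mathbf 1\{T_S\le L\}$ and $I_{-1}=0$, so
$$\mathbf 1\{T_S\le L\}=(I_{J+1}-I_J)+\sum_{j=0}^J(I_j-I_{j-1}).$$

Define $\rho_{S,L}(u)=\mathbb E_u[I_{J+1}-I_J]\ge0$. The difference is nonzero only if some $v\in S$ is visited by time $\Lambda$ and before $H_J$. Lemma 3.1 therefore gives $\mu(\rho_{S,L})\le96k/K_J=96\cdot 2^{-J}$.

Now fix $j$, and define two times for an arbitrary walk. If $T_S<T_{H_{j-1}}$, let $A=T_S$, and let $B$ be the time of the first visit to $S$ at or after $T_{H_{j-1}}$. Otherwise let $A=B=\infty$. In both cases $A\le B$.

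On $E_{j,z}$, evaluate $A$ and $B$ for the walk restarted at time $\tau_j$. Then
$$I_j-I_{j-1}=\mathbf 1\{\tau_j+A\le L\}-\mathbf 1\{\tau_j+B\le L\}.$$
Indeed, if the restarted walk meets $S$ before $H_{j-1}$, the two indicators are $I_j$ and $I_{j-1}$. Otherwise both sides vanish.

By the strong Markov property and time homogeneity, on $E_{j,z}$ the pair $(A,B)$ has its law under $\Pr_z$, independently of $u$ and $\tau_j$. Taking expectations gives Eq. (3) with
$$\alpha_{j,z,d}=\Pr\nolimits_z[A=d]-\Pr\nolimits_z[B=d].$$

Because $A\le B$, we have $\alpha_{j,z}\le2\Pr_z[A\le\Lambda]\le2$. For $j=0$, Eq. (4) now follows from Eq. (2). For $j\ge1$,
$$\Pr\nolimits_z[A\le\Lambda]\le\sum_{v\in S}\Pr\nolimits_z[T_v\le\Lambda,\ T_v<T_{H_{j-1}}].$$
The set $H_{j-1}$ was chosen for the starting distribution proportional to $w_{j,z}$. Hence
$$\sum_z w_{j,z}\alpha_{j,z}\le 2\cdot 2K_j\cdot k\cdot\frac{96}{K_j/2}=768k.\qquad∎$$

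### 3.2 Sampling the sources

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For any finite time-homogeneous chain and any $\mu$, let $\hat\mu$ be the empirical distribution of $m$ independent samples from $\mu$. Then*
$$\mathbb E\,d_k(\mu,\hat\mu)\le C\sqrt{k/m}.$$
*Consequently, $O((k+\log(1/\delta))/\epsilon^2)$ samples form a universal $(k,\epsilon)$-coreset with probability at least $1-\delta$.*

*Proof.* We may assume $m\ge k$. Let $u_1,\dots,u_m$ be the samples and $\sigma_1,\dots,\sigma_m$ independent uniform signs. The symmetrization inequality [2] gives
$$\mathbb E\,d_k^\Lambda(\mu,\hat\mu)\le\frac2m\,\mathbb E\max_{|S|\le k,\ L\le\Lambda}\Big|\sum_i\sigma_i\,p^L_{u_iS}\Big|.\tag{5}$$

Fix the samples, and apply Theorem 3.1 to $\hat\mu$ with $J=\lfloor\log_2(m/k)\rfloor$. The hubs do not depend on the signs. The remainder contributes at most $96m2^{-J}\le192k$ to the maximum in Eq. (5).

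Fix a level $j$, put $M=m/K_j\ge1$, and define
$$\Delta_z=\max_t\Big|\sum_i\sigma_i\Pr\nolimits_{u_i}[E_{j,z},\ \tau_j\le t]\Big|.$$
We claim that
$$\mathbb E\,\Delta_z^4\le20M^2w_{j,z}^2.\tag{6}$$

To see this, run one independent walk from each $u_i$. By Jensen's inequality, replacing the probabilities in $\Delta_z$ by the indicators for these walks can only increase the fourth moment. Suppose that $N$ of the walks satisfy $E_{j,z}$, and sort them by $\tau_j$. The sum for each $t$ is then a partial sum of $N$ independent signs. By Doob's $L^4$ inequality, the largest absolute partial sum has fourth moment at most $(4/3)^4\cdot3N^2\le10N^2$. Finally, $N$ is a sum of independent indicators with mean at most $Mw_{j,z}$. As $Mw_{j,z}\ge1$, we get $\mathbb EN^2\le2M^2w_{j,z}^2$, which proves Eq. (6).

For every $S$ and $L$, Hölder's inequality and Eq. (4) bound the contribution of level $j$ by
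$$\sum_z\alpha_{j,z}\Delta_z\le\Big(\sum_z w_{j,z}\alpha_{j,z}\Big)^{3/4}\Big(\sum_z\frac{\alpha_{j,z}\Delta_z^4}{w_{j,z}^3}\Big)^{1/4}\le(768k)^{3/4}\Big(\sum_z\frac{2\Delta_z^4}{w_{j,z}^3}\Big)^{1/4}.$$
The last expression involves neither $S$ nor $L$. There are at most $K_j$ hubs, so by Eq. (6) and Jensen's inequality its expectation is at most
$$(768k)^{3/4}\,(40M^2K_j)^{1/4}=O\big(2^{-j/4}\sqrt{km}\big).$$

These bounds sum to $O(\sqrt{km})$, and $192k\le192\sqrt{km}$. Substitute into Eq. (5) and let $\Lambda\to\infty$. Monotone convergence gives the first assertion.

Changing one sample changes $d_k(\mu,\hat\mu)$ by at most $1/m$. By the bounded differences inequality [2], it exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2m)}$ with probability at most $\delta$. ∎

The hubs appear only in this analysis. Drawing the sample requires no knowledge of the graph.

### 3.3 Choosing the sources

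When the chain is known, we can remove sources while preserving statistics of the arrivals at the hubs.

**Lemma 3.2.** *Let $\mu$ have size $m$, and let $\phi_1,\dots,\phi_r$ be functions on $V$ with $r+1\le m/2$. There is a distribution $\nu\le2\mu$ of size at most $3m/4$ with $\nu(\phi_i)=\mu(\phi_i)$ for all $i$.*

*Proof.* Consider the polytope of vectors on the support of $\mu$ defined by $0\le\nu\le2\mu$, the $r$ equations, and $\sum_u\nu(u)=1$. It contains $\mu$. At a vertex $\nu$, at least $m-r-1\ge m/2$ coordinates equal $0$ or $2\mu(u)$. The vector $2\mu-\nu$ also lies in the polytope, and one of the two has at least $m/4$ zero coordinates. ∎

To define the statistics, give the walk an independent tie-breaker $\xi$, uniform on $(0,1)$. A *slab* of $E_{j,z}$ is an event $E_{j,z}\cap\{\tau_j+\xi\in I\}$, where $I$ is an interval. The variable $\tau_j+\xi$ has no atoms on $E_{j,z}$. So for every integer $g\ge1$, we can split $E_{j,z}$ into $g\,w_{j,z}$ consecutive slabs, each of $\Pr_\mu$-probability at most $1/(gK_j)$. Call this a *$g$-split*.

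**Tests for a universal coreset.** Take a $2^{J-j}$-split of each $E_{j,z}$. For every slab $Q$, use the test function $u\mapsto\Pr_u[Q]$. By Eq. (2), there are at most $2(J+1)K_J$ tests. Put $m_J=8(J+1)K_J$.

**Tests for Problem (1).** Set $\Lambda=L$ and $g_j=\lceil2^{2(J-j)/3}\rceil$. Take a $g_j$-split of each $E_{j,z}$, and cut it further wherever $\lfloor g_j\tau_j/L\rfloor$ changes. This adds at most $g_j$ cuts per hub, so level $j$ has at most $3K_jg_j$ slabs. For every slab $Q$, use the two tests $u\mapsto\Pr_u[Q]$ and $u\mapsto\mathbb E_u[\tau_j\mathbf 1_Q]$. The number of tests is at most
$$\sum_j6K_jg_j\le12K_J\sum_{i\ge0}2^{-i/3}<59K_J.$$
Put $m_J=120K_J$.

In both cases, Lemma 3.2 applies whenever $\mu$ has size at least $m_J$.

> **Algorithm 2: Source reduction.** Input: $\mu$, $k$, one of the two test families, and an integer $J_0\ge0$.
>
> While $\mu$ has size at least $m_{J_0}$:
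>
> 1. Let $J$ be the largest integer such that $m_J$ is at most the size of $\mu$.
> 2. Run Algorithm 1 on $(\mu,k,J)$ and form the tests.
> 3. Replace $\mu$ by the distribution from Lemma 3.2.
>
> Return $\mu$.

**Theorem 3.3.** *For every finite time-homogeneous chain, every $\mu$, every $k\ge1$ and every $0<\epsilon\le1/2$, the following coresets exist within the support of $\mu$:*

*(a) for each $L\ge1$, a $(k,\epsilon)$-coreset for Problem (1) at length $L$ of size $O(k/\epsilon)$;*

*(b) a universal $(k,\epsilon)$-coreset of size $O(k\epsilon^{-1}\log^2(1/\epsilon))$.*

*Proof.* Consider one round, which replaces $\mu$ by $\nu$, and average Eq. (3) under both distributions. Since $|\nu-\mu|\le\mu$ pointwise, the remainder changes by at most $96\cdot2^{-J}$.

*Error of a round in (b).* The event $E_{j,z}\cap\{\tau_j\le t\}$ consists of whole slabs and part of at most one more. Every slab has the same probability under $\mu$ and $\nu$, and this probability is at most $1/K_J$. Hence the probability of the event changes by at most $1/K_J$. By Eq. (4),
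$$d_k^\Lambda(\mu,\nu)\le96\cdot2^{-J}+(J+1)\frac{768k}{K_J}\le864(J+1)2^{-J}.$$

*Error of a round in (a).* Average Eq. (3) over the lengths $0,\dots,L-1$. The left side becomes $q^L_{uS}$. The coefficients do not depend on the length, and the term multiplying $\alpha_{j,z,d}$ becomes
$$\mathbb E_u\big[\mathbf 1_{E_{j,z}}\,\psi(\tau_j)\big],\qquad\psi(t)=\max(L-d-t,\,0)/L .$$

On a slab where $\psi$ is affine, the two tests preserve the contribution exactly. At most one slab of $E_{j,z}$ contains values of $\tau_j$ both below and above $L-d$. On that slab $\psi$ varies by at most $1/g_j$. The slab has the same probability under both distributions, at most $1/(g_jK_j)$. So the term changes by at most $1/(g_j^2K_j)$, and
$$|q^L_{\nu S}-q^L_{\mu S}|\le96\cdot2^{-J}+\sum_{j=0}^J\frac{768k}{g_j^2K_j}\le2^{-J}\Big(96+768\sum_{i\ge0}2^{-i/3}\Big)=O(2^{-J}).$$

*Total error.* In both cases $m_{J+1}\le4m_J$. Since $(3/4)^5<1/4$, each value $J\ge J_0$ is used in at most five rounds. The total error is therefore $O(2^{-J_0})$ in (a) and $O((J_0+1)2^{-J_0})$ in (b).

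It is at most $\epsilon$ for some $J_0$ with $2^{J_0}=O(1/\epsilon)$ in (a), and $2^{J_0}=O(\epsilon^{-1}\log(1/\epsilon))$ in (b). The output has size less than $m_{J_0}$, which gives the stated bounds.

It remains to remove the restriction $L\le\Lambda$ in (b). The distributions on the support of $\mu$ of size less than $m_{J_0}$ form a compact set. Any limit point of the outputs as $\Lambda\to\infty$ is a universal coreset. ∎

**Complexity analysis.** Algorithm 2 has $O(\log n)$ rounds, and $K_J\le n$ in each. Dynamic programming over levels, nodes and times gives the law of $(\tau_j,X_{\tau_j})$ from every source, and hence all the tests. The vertex in Lemma 3.2 is found by repeated Gaussian elimination. So the coreset in (a), and the one in (b) for lengths up to $\Lambda$, take an expected $\mathrm{poly}(n,\Lambda)$ arithmetic operations.

## 4. Lower bounds

We first show that Theorem 3.2 and Theorem 3.3(a) are optimal.

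**Theorem 4.1.** *Fix either problem, $k\ge1$ and $L\ge1$. Each of the following holds on a suitable perfect matching with uniform $\mu$.*

*(a) For $m\ge k$ random sources, the expected maximum error over $|S|\le k$ is $\Omega(\sqrt{k/m})$.*

*(b) For $\epsilon\le1/16$, every $(k,\epsilon)$-coreset has size at least $k/(8\epsilon)$.*

*Proof.* (a) Take $2k$ edges, and let $Y_e$ be the number of samples on edge $e$ minus $m/(2k)$. The positive and the negative values of $Y_e$ have the same absolute sum, and one of the two signs occurs on at most $k$ edges. Placing a target on each of those edges gives error $\frac1{2m}\sum_e|Y_e|$ for Problem (2). For Problem (1), choose the endpoints at random. The expected signed error is then $1-1/(2L)\ge1/2$ times as large.

The variance $s^2$ of $Y_e$ is at least $m/(4k)\ge1/4$, and $\mathbb EY_e^4\le3s^4+s^2\le7s^4$. Hölder's inequality gives $\mathbb E|Y_e|\ge s/\sqrt7$, and the claim follows.

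(b) Take $N=\lfloor k/(4\epsilon)\rfloor$ edges. A distribution of size less than $k/(8\epsilon)\le N-k$ misses at least $k$ edges. Targets on $k$ of these edges have value zero for that distribution, and value at least $k/(2N)\ge2\epsilon$ for $\mu$. ∎

The linear bound for Problem (1) does not extend to Problem (2), even at a single length.

**Theorem 4.2.** *For every $k\ge2$ and every $\epsilon>0$ below an absolute constant, there are a directed graph and a length $L$ with the following property. Every $(k,\epsilon)$-coreset of the uniform distribution for Problem (2) at length $L$ has size $\Omega(k\epsilon^{-1}\log(1/\epsilon))$.*

*Proof.* See the Appendix. ∎

## 5. Conclusions

Up to additive error, both normalized domination objectives are determined by a set of sources whose size depends only on $k$ and $\epsilon$. We found the optimal order for random sources, and for weighted sources in Problem (1).

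Some questions remain. For Problem (2), our bounds differ by one factor of $\log(1/\epsilon)$, and on undirected graphs we have proved only the lower bound $\Omega(k/\epsilon)$. It would also be useful to have small coresets that preserve the total hitting time $\sum_uh^L_{uS}$ within relative error. Our bounds do not provide this when typical hitting times are much smaller than $L$.

## Appendix

**Proof of Lemma 3.1.** We follow the lottery-and-rounding argument of [4, 9], using multiplicative weights [7]. Let $\pi$ be any distribution on walks of length $\Lambda$. In this proof, a set that a walk does not visit has hitting time $\infty$. We first find $H$ with $|H|\le K$ and $\pi(T_v<T_H)\le48/K$ for all $v$.

*A lottery.* Fix $r\ge0$ and a distribution $y$ on $V$. Draw $v,z_1,\dots,z_r$ independently from $y$. On each walk, at most one draw is visited strictly before all the others. By symmetry, some set $Z$ of at most $r$ nodes satisfies
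$$\sum_vy(v)\,\pi(T_v<T_Z)\le\frac1{r+1}.$$

Give every node weight one. In round $t$, choose such a set $Z_t$ for the normalized weights, and multiply the weight of $v$ by $1+a_t(v)$, where $a_t(v)=\pi(T_v<T_{Z_t})$. After $R=\lceil(r+1)\ln(2n)\rceil$ rounds,
$$2^{\sum_ta_t(v)}\le\prod_t(1+a_t(v))\le ne^{R/(r+1)}\le e^{2R/(r+1)}.$$
So for every $v$, the average of $a_t(v)$ over $t$ is at most $3/(r+1)$.

*Rounding.* For each walk, let $\theta$ be the least value, possibly $\infty$, such that $T_{Z_t}\le\theta$ for at least three quarters of the rounds. Then $T_{Z_t}\ge\theta$ for at least one quarter of the rounds. It follows that $\pi(T_v<\theta)\le12/(r+1)$ for all $v$.

By averaging, some $Z_t$ has $\pi(T_{Z_t}\le\theta)\ge3/4$. Select this set, and call the walks with $T_{Z_t}\le\theta$ *served*. A served walk with $T_v<T_{Z_t}$ has $T_v<\theta$.

*Iteration.* For $i=0,1,\dots$, apply the two steps with $r=\lfloor K/2^{i+1}\rfloor$ to $\pi$ conditioned on the unserved walks. These have mass at most $4^{-i}$. When $r=0$, we have $\theta=\infty$ and every remaining walk is served. The union $H$ of the selected sets has at most $K$ nodes, and
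$$\pi(T_v<T_H)\le\sum_{i\ge0}4^{-i}\cdot\frac{12\cdot2^{i+1}}K=\frac{48}K.$$
Taking $\pi$ to be the law of the walk from $\lambda$ proves existence.

*Computation.* Let $\pi$ instead be the empirical law of $N=O(K^2\log(2n))$ walks from $\lambda$. Each $Z_t$ can then be found in polynomial time by conditional expectations. By the Chernoff bound, a pair $(H,v)$ with true probability above $96/K$ has empirical probability at most $48/K$ with probability at most $e^{-12N/K}$. There are at most $(n+1)^{K+1}$ pairs, so the output is valid with probability at least $1/2$. Check it by dynamic programming, and repeat if necessary. ∎

**Proof of Theorem 4.2.** Put $N=\lceil1/\epsilon\rceil$, $L=2N+1$ and $\kappa=\lfloor k/2\rfloor$.

*The graph.* We take $\kappa$ disjoint copies of a gadget in which every out-degree is one. The gadget has a spine $v_1\to\dots\to v_{2N}$, with a loop at $v_{2N}$. For each $(x,y)\in\{1,\dots,N\}^2$, add a private path leading to $v_x$, and $W$ leaves pointing to the first node of that path. Choose its length so that a walk from a leaf reaches $v_x$ at time $L-(N+y-x)\ge2$. By time $L$, this walk has visited exactly the spine nodes $v_x,\dots,v_{N+y}$.

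Take $W$ so large that the leaves make up at least a $1-\epsilon$ fraction of all nodes. Let $\nu$ be a coreset as in the theorem, of size $m$. Then $\nu$ is a $(k,2\epsilon)$-coreset of the uniform distribution $\mu'$ on the leaves.

*The error functions.* For $(a,b)\in(0,1]^2$, let $S_i(a,b)=\{v_{\lceil Na\rceil},v_{N+\lceil Nb\rceil}\}$ in gadget $i$. A leaf of type $(x,y)$ in that gadget misses this pair exactly when $\lceil Na\rceil<x$ and $\lceil Nb\rceil>y$. Hence $\kappa\,p^L_{\mu'S_i(a,b)}$ is within $2\epsilon$ of $1-(1-a)b$. Define
$$D_i(a,b)=1-(1-a)b-\kappa\,p^L_{\nu S_i(a,b)}.$$

Signed errors add over gadgets. Choose the worst pair in each gadget, and apply the coreset property separately to the pairs with positive error and to those with negative error. This gives
$$\sum_i\sup|D_i|\le4\epsilon\kappa+2\epsilon\kappa=6\epsilon\kappa.\tag{7}$$

A walk from any node visits an interval of its spine, possibly empty. If the interval meets both halves of the spine, its indicator of missing $S_i(a,b)$ has the form $\mathbf 1\{a\le a_0\}\mathbf 1\{b>b_0\}$. Call $(a_0,b_0)$ a *corner*. Otherwise the indicator depends on at most one variable. So $D_i$ is the sum of $ab$, functions of at most one variable, and at most one weighted corner indicator for each support node in gadget $i$.

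Let $\ell\ge0$ be the least integer with $2^\ell\ge4m/\kappa$. At least half of the gadgets contain at most $2^{\ell-1}$ support nodes. Fix one of them, with error function $D$. We apply Halász's argument [8], which is unaffected by the weights.

*The Riesz product.* For a dyadic rectangle $R$, let $\chi_R$ be the product of the Haar functions of its sides, each equal to $-1$ on the lower half and $+1$ on the upper half. Call $R$ *empty* if its interior contains no corner. For empty $R$, only the term $ab$ correlates with $\chi_R$, so $\int D\chi_R=|R|^2/16$.

For $0\le s\le\ell$, let $f_s$ be the sum of $\chi_R$ over the empty rectangles of shape $2^{-s}\times2^{s-\ell}$. At least half of the rectangles of this shape are empty, so $\int Df_s\ge2^{-\ell}/32$.

For $s_1<\dots<s_r$, the product $f_{s_1}\cdots f_{s_r}$ is a signed sum of functions $\chi_R$ over distinct empty rectangles of shape $2^{-s_r}\times2^{s_1-\ell}$. It therefore has integral zero, and
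$$\Big|\int Df_{s_1}\cdots f_{s_r}\Big|\le\frac{2^{-\ell-(s_r-s_1)}}{16}.$$

The product $\prod_s(1+f_s/4)$ is nonnegative and has integral one. Thus $\Psi=\prod_s(1+f_s/4)-1$ satisfies $\int|\Psi|\le2$. Expand $\Psi$, and group the terms of degree at least two by $s_1$ and $d=s_r-s_1$. This yields
$$\int D\Psi\ge(\ell+1)2^{-\ell}\Big(\frac1{128}-\frac1{256}\sum_{d\ge1}(5/4)^{d-1}2^{-d}\Big)=\frac{(\ell+1)2^{-\ell}}{384}.$$
Hence $\sup|D|\ge(\ell+1)2^{-\ell}/768$.

This holds for at least $\kappa/2$ gadgets, so Eq. (7) gives $(\ell+1)2^{-\ell}=O(\epsilon)$. For small $\epsilon$, it follows that $\ell\ge1$ and $2^\ell=\Omega(\epsilon^{-1}\log(1/\epsilon))$. By the minimality of $\ell$, we have $m>\kappa2^\ell/8$, which proves the theorem. ∎
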